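# How Far Redundancy Can Exceed Capacity When Side Information Arrives Sequentially

Claude

*Autonomous unpublished manuscript*

**Abstract—Noisy samples of an unknown binary function can be encoded with redundancy at most the capacity of the function class, provided that all $n$ inputs are known in advance. We ask what remains of this fact when the inputs are i.i.d. from an unknown distribution on a countable set, and only the first $Lt$ of them are visible when the $t$th sample is encoded. Let $p<1/2$ be the noise probability and let $r=\lceil(1-2p)^{-2}\rceil$. For large $n$ and $(1+\epsilon)\log n\le C\le n/r$, we show that the largest minimax redundancy among classes of capacity at most $C$ is of order $C[1+\log(n/rC)/\log(2Lr)]$. The leading constant is one when $Lr$, $C/\log n$, and the bracketed factor all tend to infinity. The extremal classes depend on $n$, and the lower bound holds for most sources under a suitable prior. For causal codes and fixed noise there is a threshold: capacity below $(1-\epsilon)\log n$ bounds the redundancy to within $o(1)$ bits, whereas a class of capacity at most $(1+\epsilon)\log n$ may force redundancy of order $\log^2 n$.**

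*Index Terms—* Universal coding, redundancy-capacity theorem, causal side information, look-ahead, growth function, secret sharing, random graphs.

## I. Introduction

The minimax redundancy of a class of sources equals the capacity of the channel from the index of the source to the data [11]. Merhav and Feder [13] showed that this capacity is essentially a lower bound for most sources in the class as well. Their last example concerns learning. The data are noisy values $x_t=f(z_t)\oplus w_t$ of an unknown function from a class $F$, and the inputs $z_1,\dots,z_n$ serve as side information. If $F$ has Vapnik–Chervonenkis (VC) dimension $d$, the capacity is at most about $d\log n$ bits. The compressibility of the data is offered there as a measure of how well the next sample can be predicted from past examples.

There is a difference between the two tasks. The encoder of [13] knows all the inputs from the start, while a predictor receives them one at a time. If the inputs are i.i.d. from an unknown distribution, then future inputs may carry information about present outputs. A sequential encoder cannot use this information.

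The sequential problem was introduced by Fogel and Feder [10]; for a minimax characterization by directed information, see [15]. For VC classes, the upper bound on the redundancy was reduced from order $\sqrt n\log n$ [10], [5] to a power of $\log n$ [6], [16], and recently to $O(d\log n)$ by Wu and Szpankowski [17]. The lower bounds of [5] and [16] are obtained by reduction to the problem in which all inputs are revealed. These results might suggest that the capacity always gives the right order of magnitude for sequential codes too. We know of no earlier example in this model where the two differ by an unbounded factor.

We show that they can, and we find the largest possible order of this factor. To connect the two settings, we let the encoder see the first $Lt$ inputs at time $t$. Thus $L=1$ is the causal case, and $L=n$ is the case of [13]. Let $r=\lceil(1-2p)^{-2}\rceil$, which is roughly the number of noisy samples needed to learn one value of $f$, and let

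$$\Psi=\frac{\log (n/rC)}{\log (2Lr)}.\tag{1}$$

In Section II we prove that a class on a countable input set, whose capacity is at most $C\in[1,n/r]$ on every input sequence, has redundancy $O(C(1+\Psi))$.

In Section III, which contains the main result, we construct classes that meet this bound for all large $n$ and all such $C\ge(1+\epsilon)\log n$. The two bounds agree to within a factor $1+o(1)$ when $Lr$, $\Psi$, and $C/\log n$ tend to infinity. As in [13], the lower bound fails only on a set of sources of exponentially small prior probability. These classes depend on $n$. Section IV treats polynomial look-ahead, a class that does not depend on $n$, and prediction errors.

The construction combines three known devices. Levels of geometrically decreasing probability, in which deep inputs identify the labels of shallow ones, are familiar from lower bounds on learning curves [2], [7]. We use Shamir's secret sharing [14] to delay this identification until the labels have been paid for. We then use a random graph that is sparse on all small sets, as in Erdős [8], to keep the shares from increasing the capacity. Cliques of random graphs have also served recently as hard targets for private learning [18].

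## II. An Upper Bound in Terms of Capacity

Logarithms are to the base 2, $h$ is the binary entropy function, and $\log^+x=\max\{\log x,0\}$. Redundancies are not normalized by $n$.

Let $F$ be a class of binary functions on a countable set $\mathcal Z$. A source is a pair $\theta=(f,\mu)$, where $f\in F$ and $\mu$ is any distribution on $\mathcal Z$. It emits inputs $Z_1,\dots,Z_n$, i.i.d. under $\mu$, and outputs

$$X_t=f(Z_t)\oplus W_t .$$

The $W_t$ are i.i.d., independent of the inputs, and equal to 1 with a known probability $p\in[0,1/2)$.

Let $C_n(F)$ be the supremum over $z^n\in\mathcal Z^n$ of the capacity of the channel from $f\in F$ to $X^n$. It is nondecreasing in $n$. By the redundancy-capacity theorem, an encoder that knows $z^n$ can keep the redundancy at most $C_n(F)$ for every $f$. The growth function $\Pi_F(n)$ is the largest number of vectors $(f(z_1),\dots,f(z_n))$, $f\in F$, on one input sequence. Clearly $C_n(F)\le\log\Pi_F(n)$.

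Fix an integer $L\ge1$ and write

$$n_t=\min\{Lt,n\},\qquad Y_t=(X^{t-1},Z^{n_t}).$$

A *code with look-ahead $L$* is a probability assignment $Q(x^n|z^n)=\prod_t q_t(x_t|y_t)$. We ignore integer length constraints. The redundancy of the code and the minimax redundancy are

$$R_n(Q,\theta)=E_\theta\log\frac1{Q(X^n|Z^n)}-nh(p),\qquad R_n^L(F)=\inf_Q\sup_\theta R_n(Q,\theta).$$

For a finitely supported prior $w$, let $Q_w$ be the code in which $q_t^w$ is the conditional distribution of $X_t$ given $Y_t$ when $\theta$ is drawn from $w$. Finally, put

$$\gamma=(1-2p)^2,\qquad r=\lceil1/\gamma\rceil,\qquad\lambda=Lr,$$

so that $1/r\le\gamma\le2/r$.

*Theorem 1:* If $C\ge\max\{C_n(F),1\}$, then for every integer $g\ge2$,

$$R_n^L(F)\le 51C+C\left(1+\frac{8g}{\lambda}\right)\left(1+\frac{\log^+(n/rC)}{\log g}\right).\tag{2}$$

*Proof:* A conditional distribution $Q$ has look-ahead $L$ exactly when each marginal $Q(x^t|z^n)$ depends on $z^n$ only through $z^{n_t}$. Hence the codes form a convex set, which is compact under pointwise convergence. On this set $R_n(\cdot,\theta)$ is convex and lower semicontinuous.

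Suppose that $R_n^L(F)>v$. Compactness gives finitely many sources on which every code has maximum redundancy above $v$. A separating hyperplane then gives a prior on them under which every code has average redundancy at least $v$. (Infinite values are removed by mixing each code with an arbitrarily small multiple of the uniform code.) It therefore suffices to bound, for a finitely supported prior $w$, the average redundancy of $Q_w$. This equals $\sum_t\Delta_t$, where

$$\Delta_t=H(X_t|Y_t)-h(p)\le1-h(p)\le\gamma\le 2/r.\tag{3}$$

We claim that if $s$ is a positive integer with $3rs\le n$, and $\mathcal I$ is an interval of integers within $[s/L,n]$, then

$$\sum_{t\in\mathcal I}\Delta_t\le C\left(1+\frac{8|\mathcal I|}{rs}\right).\tag{4}$$

Let $U_t$ be a second observation of $f(Z_t)$, through an independent binary symmetric channel (BSC) with crossover probability $p'=\min\{p,1/4\}$. This channel can be simulated from $3r$ uses of the original one, since a majority vote errs with probability at most $e^{-3r\gamma/2}<1/4$. Consequently,

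$$H(U^s|Z^s)-sh(p')\le C_{3rs}(F)\le C.\tag{5}$$

The pairs $(Z_i,U_i)$ are exchangeable. So each term $H(U_i|U^{i-1},Z^s)$ in the chain rule for (5) is at least the last one, and

$$H(U_s|U^{s-1},Z^s)-h(p')\le C/s.\tag{6}$$

For $t\in\mathcal I$, the variable $Y_t$ includes $Z^s$. Write

$$\Delta_t=I(U^s;X_t|Y_t)+\bigl[H(X_t|U^s,Y_t)-h(p)\bigr].\tag{7}$$

The first term is at most $H(U^s|Y_t)-H(U^s|Y_{t+1})$. These conditional entropies lie between $sh(p')$ and $H(U^s|Z^s)$. By (5), the first terms therefore sum to at most $C$.

For the second term, let $V$ consist of $Z_t$ and of $s-1$ pairs $(Z_i,U_i)$ with $i\le s$, $i\ne t$. The term is at most $I(f(Z_t);X_t|V)$. The strong data processing inequality [1] states that passing a binary variable through a BSC with crossover probability $q$ multiplies its mutual information with any other variable by at most $(1-2q)^2$. The channel to $X_t$ is equivalent to the channel to $U_t$ followed by a BSC with $(1-2q)^2=\gamma/(1-2p')^2\le8/r$. By exchangeability and (6),

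$$I(f(Z_t);X_t|V)\le\frac8r\,I(f(Z_t);U_t|V)\le\frac{8C}{rs}.$$

This proves (4).

If $n<3r$, then (3) already gives (2). Otherwise let $\tau=\lceil rC\rceil$. The times $t<\tau$ contribute at most $2C$.

For each $i\ge0$ with $3\lambda\tau g^i\le n$, apply (4) to $[\tau g^i,\tau g^{i+1})\cap[1,n]$ with $s=L\tau g^i$. There are at most $1+\log^+(n/rC)/\log g$ such intervals, and each contributes at most $C(1+8g/\lambda)$.

Every remaining time satisfies $Lt>n/3r$. Applying (4) to these times with $s=\lfloor n/3r\rfloor\ge n/6r$ bounds their contribution by $49C$. ∎

*Discussion:* Two features of the bound deserve mention.

*Restarting:* For $L\ge2$, one can cut time into blocks whose endpoints grow by the factor $L$, and use a fresh minimax code in each block. This costs at most $C_n(F)$ per block. It looks wasteful, since everything learned in one block is discarded in the next. Section III shows that for some classes there is essentially nothing to carry over.

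*Noise acts as look-ahead:* Theorem 1 allows the blocks to grow by nearly $Lr$, rather than $L$. When samples are very noisy, the encoder meets an input long before it can learn the value of $f$ there.

## III. A Matching Lower Bound for Most Sources

*Theorem 2:* There is an absolute constant $c_0$ with the following property. Let $K\ge3$, $M\ge4$, and $J\ge1$ be integers, let $\rho=8K^4\lambda$, and suppose that

$$4MK^2r\rho^{J-1}\le n.\tag{8}$$

Then there exist a class $F$ on a finite set, with

$$C_n(F)\le\log\Pi_F(n)\le\log n+(K+c_0)M,\tag{9}$$

and a prior $w$ on its sources, such that for every code $Q$ with look-ahead $L$ and every $\delta>0$,

$$w\{\theta:R_n(Q,\theta)\le(K-2)MJ-1-\delta\}\le2^{-\delta}.\tag{10}$$

In particular, $R_n^L(F)\ge(K-2)MJ-1$.

We first isolate the property of the prior that yields (10), and then construct a prior that also satisfies (9).

An *array* $\theta$ has $J$ levels of $M$ slots each. Slot $(j,a)$ holds $K$ label bits and a *token* $v_{j,a}$, which is an object from which $(j,a)$ can be read. Let $b_j$ denote the $KM$ labels of level $j$.

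The inputs are the pairs $(v,\nu)$ of a token and an index $\nu\in\{1,\dots,K\}$, together with one blank symbol. An array defines a source as follows.

- The value $f_\theta(v_{j,a},\nu)$ is the $\nu$th label of slot $(j,a)$. On all other inputs, $f_\theta=0$.
- The distribution $\mu_\theta$ gives probability $\rho^{1-j}/(2KM)$ to $(v_{j,a},\nu)$, and the remaining probability to the blank.

Define

$$k_i=\left\lceil\frac{M}{K2^i}\right\rceil\quad(i\ge1),\qquad\ell=\lceil\log M\rceil .$$

The $k_i$ are nonincreasing, $k_i=1$ for $i\ge\ell$, and $\sum_i(k_i-1)\le M/K$.

A set $E$ of slots is *$j$-sparse* if, for every $i\ge1$, it contains fewer than $k_i$ slots of level $j+i$. There is no restriction on levels up to $j$. A finitely supported prior on arrays is *concealing* if the following holds for every $j$ and every $j$-sparse $E$: given the tokens in $E$ and the labels of all levels other than $j$, the conditional probabilities of any two values of $b_j$ differ by a factor of at most $2^{1/n}$.

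*Lemma 1:* Under (8), every concealing prior satisfies (10).

*Proof of Lemma 1:* We first show that for every $\theta$ in the support of $w$,

$$R_n(Q_w,\theta)\ge(K-2)MJ-1.\tag{11}$$

Call $(j,a,\nu)$ the *address* of the input $(v_{j,a},\nu)$, and give the blank an address of its own. The addresses of $Z_1,\dots,Z_n$ are i.i.d., and their distribution does not depend on $\theta$.

Put $T_j=4MK^2r\rho^{j-1}\le n$. Let $G_j$ be the event that the slots visited by the first $\min\{LT_j,n\}$ inputs form a $j$-sparse set. The expected number of these inputs at level $j+i$ is at most $2MK^2\lambda\rho^{-i}$. By Markov's inequality,

$$\Pr(G_j^c)\le\sum_{i\ge1}2K^3\lambda(2/\rho)^i\le\frac{8K^3\lambda}{\rho}=\frac1K.\tag{12}$$

Let $q_t^0$ be the Bayes predictor that treats the label at the current address as a fair bit and uses only the earlier outputs at that address. Suppose that $G_j$ occurs, $t\le T_j$, and $Z_t$ lies at level $j$.

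Condition on $Z^{n_t}$ and on the labels of the other levels. The distribution of $b_j$ is then uniform up to ratios of $2^{1/n}$, and outputs at other levels carry no information about $b_j$. By Bayes' rule, the conditional probability of $X_t=x$, given also $X^{t-1}$, is at most $2^{1/n}q_t^0(x)$. Averaging over the other labels gives

$$q_t^w(x|Y_t)\le2^{1/n}q_t^0(x),\qquad x\in\{0,1\}.\tag{13}$$

Now $R_n(Q_w,\theta)$ is the expected sum over $t$ of the divergences between the true distribution of $X_t$ and $q_t^w$. These terms are nonnegative, so we may keep only those covered by (13). Replacing $q_t^w$ by $q_t^0$ in them costs at most one bit in total.

Condition on all the addresses. If an address of level $j$ occurs $N$ times up to time $T_j$, its terms with $q_t^0$ have expected sum $I_N$, the mutual information between a fair bit and $N$ noisy copies of it. This follows from the chain rule, and by symmetry it holds for either value of the label.

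The inequality $h(x)\le2\sqrt{x(1-x)}$ gives $I_N\ge1-\beta^N$, where $\beta=2\sqrt{p(1-p)}\le1-\gamma/2$ and $0^0=1$. Since $N$ is binomial with mean $2Kr$,

$$E\,I_N\ge1-e^{-2Kr(1-\beta)}\ge1-e^{-K}\ge1-1/K.$$

By (12) and $I_N\le1$, each of the $KMJ$ addresses contributes at least $1-2/K$. This proves (11).

To pass to an arbitrary code we use the familiar comparison with a mixture [3], [9]. When $\theta$ is drawn from $w$, the ratio $q_t(X_t|Y_t)/q_t^w(X_t|Y_t)$ has conditional mean at most one given $Y_t$. The earlier ratios are functions of $Y_t$, so $Q/Q_w$ has mean at most one. By Jensen's inequality,

$$\sum_\theta w(\theta)\,2^{R_n(Q_w,\theta)-R_n(Q,\theta)}\le1.$$

Markov's inequality and (11) now give (10). ∎

*Proof of Theorem 2:* The tokens will be designed so that a set of slots which is not $j$-sparse determines the first $j$ levels completely. On any input sequence, then, little more than one level of labels can vary freely. It remains to limit the number of ways in which the tokens of an array can meet that sequence. For this purpose we require them to form a clique in a locally sparse graph.

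*Step 1: The graph.* Put $A=4M\ell$, $\eta=1/(4MJn)$, and $m_j=mA^j$. The integer $m\ge K$ will be taken large, with all other parameters fixed. A token of slot $(j,a)$ is a quadruple $(j,a,\sigma,u)$. Here the *share* $\sigma$ and the *name* $u$ are strings of $m_j$ bits each.

Tokens of the same slot are never adjacent. Any other two tokens, of levels $j\le j'$, are joined independently with probability

$$\pi_{jj'}=\pi_{j'j}=\begin{cases}2^{-m_j/(4M)},&j'=j,\\ 2^{-m_j/(8M\ell)},&0<j'-j<\ell,\\ 1,&j'-j\ge\ell.\end{cases}$$

We show that the following properties hold with probability tending to one as $m\to\infty$.

**(P1)** Take any slot $(j,a)$, any share $\sigma$, and any set $\mathcal W$ of tokens in distinct slots other than $(j,a)$. The number of names $u$ for which $(j,a,\sigma,u)$ is adjacent to all of $\mathcal W$ is within a factor $2^{\pm\eta}$ of

$$2^{m_j}\prod_{v\in\mathcal W}\pi_{j,\mathrm{level}(v)}.\tag{14}$$

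**(P2)** Any $s$ tokens of one level, $1\le s\le n$, span fewer than $10Ms$ edges.

**(P3)** Any $s$ tokens from $\ell$ consecutive levels, $1\le s\le n$, span fewer than $2A^{\ell+1}s$ edges.

In (P1), the count is binomial with mean (14). At most $M$ members of $\mathcal W$ have level $j$, and at most $2M\ell$ others have a level within distance less than $\ell$ of $j$. So the mean is at least $2^{m_j}2^{-m_j/4}2^{-m_j/4}\ge2^{m/2}$. By the Chernoff bound, each failure probability is doubly exponentially small in $m$, whereas there are only $2^{O(m)}$ cases.

Level $j$ has $M2^{2m_j}$ tokens, and $s$ tokens support at most $2^{s^2}$ edge sets. Thus (P2) fails at level $j$ with probability at most

$$\sum_{s=1}^n(M2^{2m_j})^s\,2^{s^2}\,2^{-5m_js/2}\to0.$$

Levels $j,\dots,j+\ell-1$ have at most $\ell M2^{A^\ell m_j/2}$ tokens. Each edge among them has probability at most $2^{-m_j/(2A)}$. Thus (P3) fails there with probability at most

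$$\sum_{s=1}^n(\ell M2^{A^\ell m_j/2})^s\,2^{s^2}\,2^{-A^\ell m_js}\to0.$$

Fix a graph with all three properties.

*Step 2: The prior.* Let $\theta^j$ denote the tokens and labels of the first $j$ levels; it is empty for $j\le0$. It can be written with $\sum_{i\le j}M(2m_i+K)\le4Mm_j$ bits.

Let $\mathbb F_j$ be the field with $2^{4Mm_{j-1}}$ elements, and fix distinct nonzero elements $\alpha_1,\dots,\alpha_M$ in it. After padding with zeros, each $\theta^{j-i}$ with $i\ge1$ is an element of $\mathbb F_j$. Given $\theta^{j-1}$, generate level $j$ as follows.

1. For $i=1,\dots,\ell$, independently draw a uniform polynomial $\phi_i$ over $\mathbb F_j$ of degree less than $k_i$, subject to $\phi_i(0)=\theta^{j-i}$. The share of slot $(j,a)$ is $(\phi_1(\alpha_a),\dots,\phi_\ell(\alpha_a))$. It has $4M\ell m_{j-1}=m_j$ bits.
2. For $a=1,\dots,M$ in turn, draw the name of slot $(j,a)$ uniformly among those that make its token adjacent to all tokens drawn so far. Such names exist by (P1).
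3. Draw $b_j$ uniformly.

Let $w$ be the distribution of the resulting array, and let $F=\{f_\theta:w(\theta)>0\}$. The tokens of each such array form a clique. The shares have two properties.

**(S1)** For every $i\ge1$, any $k_i$ tokens of level $j+i$ of the array determine $\theta^j$.

For $i\le\ell$ this is polynomial interpolation. For $i>\ell$, one token gives $\theta^{j+i-\ell}$, which includes $\theta^j$.

**(S2)** Given $\theta^{j+i-1}$, the distribution of the shares in any fixed set of fewer than $k_i$ slots of level $j+i$ depends only on $\theta^{j-1}$.

Indeed, for $i'\le i$ we see fewer than $k_{i'}$ values of $\phi_{i'}$ at nonzero points, and these are uniform whatever $\phi_{i'}(0)$ is. For $i'>i$, the value $\phi_{i'}(0)$ is part of $\theta^{j-1}$.

*Step 3: The prior is concealing.* Let $\Gamma_i(\sigma_i|\theta^{i-1})$ be the conditional probability of the vector $\sigma_i$ of shares at level $i$. The quantity (14) depends only on the slots involved. Hence (P1) shows that $w(\theta)$ is within a factor $2^{\pm MJ\eta}$ of a constant multiple of

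$$\mathbf 1\{\text{the tokens of }\theta\text{ form a clique}\}\prod_{i=1}^J\Gamma_i(\sigma_i|\theta^{i-1}).\tag{15}$$

Let $E$ be $j$-sparse. We may add to $E$ all slots of levels up to $j$, since the required bound on ratios survives summation over their tokens. Fix all labels and all tokens in $E$. This fixes $\theta^{j-1}$. We sum (15) over the remaining tokens, which we call hidden, going through the levels in the order $J,J-1,\dots,j+1$.

The hidden names of level $J$ occur only in the indicator. Sum over them one at a time. By (P1), each summation removes one token from the indicator and produces a constant factor, up to $2^{\pm\eta}$.

The hidden shares of level $J$ now occur only in $\Gamma_J$. By (S2), summing over them leaves a function of $\theta^{j-1}$ and of the shares in $E$. This function involves neither $b_j$ nor any hidden token. In particular, the hidden names of level $J-1$ now occur only in the indicator, and the argument can be repeated.

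After level $j+1$ has been treated, no remaining factor involves $b_j$. The joint probability of the fixed labels and tokens is therefore within a factor $2^{\pm2MJ\eta}$ of a quantity that does not depend on $b_j$. Since $4MJ\eta=1/n$, the prior is concealing, and Lemma 1 gives (10).

*Step 4: The growth function.* Fix any $z^n$, and let $\mathcal S$ be the set of tokens that occur in it. By repeatedly removing a vertex of smallest degree, we obtain two kinds of orderings.

- By (P2), the tokens of $\mathcal S$ at each level can be ordered so that each has fewer than $20M$ later neighbors at that level.
- By (P3), for each $j$, the tokens of $\mathcal S$ at levels $j,\dots,j+\ell-1$ can be ordered so that each has fewer than $4A^{\ell+1}$ later neighbors among them.

Fix these orderings. Given $\theta$ in the support of $w$, let $E$ be the set of slots whose tokens belong to $\mathcal S$. Let $j\ge1$ be the least index for which $E$ is $j$-sparse. Let $\mathcal V$ be the set of tokens of $\theta$ that lie in $\mathcal S$ and have level at least $j$. It is a clique contained in levels $j,\dots,j+\ell-1$.

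The values of $f_\theta$ on $z^n$ are determined by $j$, $\mathcal V$, and the labels of the tokens in $\mathcal V$. This is clear for inputs of level at least $j$. If $j>1$, then $E$ is not $(j-1)$-sparse, so $\mathcal V$ contains $k_i$ tokens of level $j-1+i$ for some $i\ge1$. By (S1), they determine $\theta^{j-1}$, and hence $f_\theta$ at all levels before $j$.

If $\mathcal V$ is empty, then $j=1$ and $f_\theta$ vanishes on $z^n$. Otherwise, at each level met by $\mathcal V$, call the first member of $\mathcal V$ in that level's ordering the *leader*. We count the possibilities in three stages.

The leaders form a clique of size at most $\ell$. There are at most $\ell n$ choices for $j$ together with the earliest leader in the ordering of levels $j,\dots,j+\ell-1$. The other leaders are later neighbors of this one, which leaves at most $(4A^{\ell+1})^{\ell-1}$ choices.

The other members of $\mathcal V$ are later neighbors of their own leaders. At level $j$ this leaves at most $2^{20M}$ choices. At level $j+i$ there are at most $M2^{-i}$ such members. The bound $\sum_{s\le x}\binom Ns\le(eN/x)^x$, valid for real $0<x\le N$, shows that the levels after $j$ together leave at most

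$$\prod_{i\ge1}(20e2^i)^{M2^{-i}}\le2^{8M}$$

choices.

Finally, $|\mathcal V|\le M+M/K$, so its labels comprise at most $(K+1)M$ bits. Altogether,

$$\Pi_F(n)\le1+\ell n\,(4A^{\ell+1})^{\ell-1}\,2^{(K+29)M}.$$

The logarithm of $\ell(4A^{\ell+1})^{\ell-1}$ is $O(\log^3M)=O(M)$, which proves (9). ∎

We now combine the two bounds. Let $R^*(n,p,L,C)$ be the supremum of $R_n^L(F)$ over all classes on countable sets with $C_n(F)\le C$, and let $\Psi$ be as in (1).

*Theorem 3:*

a) For every $\epsilon>0$ there are $c>0$ and $n_0$, depending only on $\epsilon$, such that for $n\ge n_0$, all $p$ and $L$, and $(1+\epsilon)\log n\le C\le n/r$,

$$c\,C(1+\Psi)\le R^*(n,p,L,C)\le68\,C(1+\Psi).$$

b) Along any sequence of parameters for which $Lr\to\infty$, $\Psi\to\infty$, and $C/\log n\to\infty$,

$$R^*(n,p,L,C)=(1+o(1))\,C\Psi.$$

c) Fix $p$ and $\epsilon>0$. Uniformly over the classes with $C_n(F)\le(1-\epsilon)\log n$, we have $R_n^1(F)\le C_n(F)+o(1)$ as $n\to\infty$.

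*Proof of Theorem 3:* For the upper bound in a), take $g=2\lambda$ in Theorem 1. For the lower bound, take $K=3$ and

$$M=\left\lfloor C\min\left\{\frac1{36},\frac{\epsilon}{(1+\epsilon)(3+c_0)}\right\}\right\rfloor,\qquad J=1+\left\lfloor\frac{\log(n/rC)}{\log(648\lambda)}\right\rfloor .$$

Then $M\ge4$ for large $n$, condition (8) holds, and (9) gives $C_n(F)\le C$. Since $648\lambda\le(2\lambda)^{10}$, we have $J\ge\max\{1,\Psi/10\}$. Theorem 2 gives the claim.

For the upper bound in b), take $g=\lceil\lambda/\log\lambda\rceil$. For the lower bound, fix $K$ and take

$$M=\left\lfloor\frac{C-\log n}{K+c_0}\right\rfloor,\qquad J=1+\left\lfloor\frac{\log(n/4KrC)}{\log(8K^4\lambda)}\right\rfloor=(1+o(1))\Psi .$$

Theorem 2 eventually applies, and yields $\liminf R^*/(C\Psi)\ge(K-2)/(K+c_0)$. Now let $K\to\infty$.

For c), choose $N=\min\{|F|,\lfloor n/\log^2n\rfloor\}$ distinct functions in $F$. Some set of at most $N-1$ inputs separates them, since each new input can be chosen to split a group not yet separated. Repeat each of these inputs $\lfloor\log^2n\rfloor$ times. Majority votes then identify the function with error probability at most $ne^{-\gamma\lfloor\log^2n\rfloor/2}$.

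By Fano's inequality, $C_n(F)\ge\log N-o(1)$. For large $n$, the hypothesis therefore forces $N=|F|$. The uniform mixture over $F$ is a causal code with redundancy at most $\log|F|\le C_n(F)+o(1)$. ∎

We add three comments.

*The causal case:* For $L=1$ and fixed $p$, the worst redundancy in the range of part a) is of order $C\log(2n/C)$. Taking $C=(1+\epsilon)\log n$ gives classes with at most $n^{1+\epsilon}$ patterns on any $n$ inputs, for which every causal code has redundancy of order at least $\log^2n$ on most sources. By part c), the exponent $1+\epsilon$ cannot be replaced by $1-\epsilon$. Thus the VC dimension in the $O(d\log n)$ bound of [17] does more than control the number of patterns: that bound cannot be strengthened to $O(\log\Pi_F(n))$.

*The unknown input distribution:* The prior of Theorem 2 couples $\mu$ with $f$, and this is how inputs come to disclose labels. The capacity bound (9) does not rely on the coupling. It holds on every input sequence, including those that no source in the support of $w$ could emit.

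*What is left open:* We have not found the leading constant when $Lr$ stays bounded, or when $C$ is a fixed multiple of $\log n$ greater than $\log n$. We have also made no attempt to keep the input set small.

## IV. Examples

### A. Polynomial Look-Ahead

Fix $p$ and $\alpha\in(0,1]$, and let $L=\lceil n^\alpha\rceil$. Suppose that $C=n^{o(1)}$ and $C/\log n\to\infty$. Here $\Psi$ is bounded, but the leading constant can still be found:

$$R^*(n,p,L,C)=(1+o(1))\,\lceil1/\alpha\rceil\,C.\tag{16}$$

Put $J=\lceil1/\alpha\rceil$. The $J$ blocks $[1,L],(L,L^2],\dots,(L^{J-1},L^J]$ cover $[1,n]$. All the inputs of a block are visible when it begins, so restarting the minimax code in each block costs at most $JC$.

Conversely, fix $K$ and choose $M$ as in the proof of Theorem 3b). The left side of (8) is $n^{\alpha(J-1)+o(1)}$, and $\alpha(J-1)<1$. Theorem 2 therefore applies for large $n$, and letting $K\to\infty$ gives (16).

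For instance, with look-ahead $n^{0.99}$ the redundancy can still be asymptotically twice the capacity.

### B. A Class That Does Not Depend on $n$

Fix $p$, $L$, and $M\ge4$, and let $K=3$. Consider arrays with infinitely many levels and arbitrary labels. Let the token of slot $(j,a)$ be simply $(j,a,b_1,\dots,b_{j-\ell})$. This defines one class $F$ on a countable set.

Given $z^n$ and an array, consider a deepest token of the array that occurs in $z^n$, and let $j$ be its level. This token, together with the at most $3M\ell$ labels of levels $j-\ell+1,\dots,j$, determines the function on $z^n$. If there is no such token, the function vanishes on $z^n$. Hence, for every $n$,

$$\Pi_F(n)\le1+n2^{3M\ell}.$$

So $F$ has finite VC dimension, and $C_n(F)\le\log n+O(1)$.

Now let $J$ be the largest integer allowed by (8). Draw $b_1,\dots,b_J$ uniformly, and set all later labels to zero. A $j$-sparse set contains no slot of level $j+\ell$ or beyond, so its tokens do not involve $b_j$. The prior is therefore concealing, and Lemma 1 gives

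$$\liminf_{n\to\infty}\frac{R_n^L(F)}{C_n(F)}\ge\frac{M}{\log(648\lambda)}.$$

Since $M$ is arbitrary, no universal constant bounds the ratio of redundancy to capacity, even asymptotically for fixed learnable classes.

### C. Prediction Errors

The same classes separate online from offline prediction, in the sense of [4], at a given horizon and with i.i.d. inputs. Let $p=0$ and $L=1$, and take the class from the proof of Theorem 3a). A predictor that knows $z^n$ can follow the majority of the patterns consistent with the past. It makes at most $\log\Pi_F(n)\le C$ errors on every input sequence.

Consider instead any causal predictor, with the source drawn from $w$, and condition on the addresses. Suppose that $G_j$ occurs and an address of level $j$ is visited for the first time at some $t\le T_j$. By (13), the predictor errs at that time with probability at least $1-2^{1/n}/2\ge1/4$.

Each of the $3MJ$ addresses has such a visit with probability at least $1-1/3-e^{-6}\ge1/3$. The expected number of errors is thus at least $MJ/4$, which is of order $C\log(2n/C)$.

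This order is the largest possible when $\log\Pi_F(n)\le C$ and $1\le C\le n$. Indeed, the predictor of [12] errs at time $t$ with probability at most $d/t$, where $d$ bounds the VC dimension of $F$ on any $t$ inputs, and here we may take $d\le C$. Summing $\min\{1,C/t\}$ over $t\le n$ gives $O(C\log(2n/C))$.
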